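# Sharp complexity bounds for inexact interior point methods based on a parameterized kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouafia, Benterki and Yassine analyzed primal-dual interior point methods based on an exponential kernel function with a parameter $p>0$. Their iteration bounds contain the factor $\max(p,1/p)^{5/2}$ and, for large updates, a squared logarithm. We determine how far these factors can be lowered when the search direction is feasible but carries a worst-case relative error of fixed size $\eta\in\,]0,1[$. For small-update methods with $p\ge1$, the exponent $5/2$ can be replaced by $(3-\sqrt{1-\eta^2})/2$ and by nothing smaller. For large-update methods with $p\ge1$, the complexity is $\Theta\big(p^{-1}(p+\log n)^2\sqrt n\log\frac n\varepsilon\big)$. We also give matching bounds for $p<1$ when the proximity threshold is $O(pn)$. The lower bounds hold for every choice of positive step sizes and on every linear program with a centered starting point, once $n$ and $n/\varepsilon$ are large. They require $\eta>0$, whereas the upper bounds also cover exact directions.

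**Mathematics Subject Classification.** 90C05, 90C51, 90C60.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. These data define the pair of linear optimization problems
$$(P)\quad\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

With the logarithmic barrier, primal-dual interior point methods (IPMs) have the iteration bound $O(\sqrt n\log\frac n\varepsilon)$ for small updates and $O(n\log\frac n\varepsilon)$ for large updates [9]. Peng et al. [8] lowered the second bound to $O(\sqrt n\log n\log\frac n\varepsilon)$, and Bai et al. [3] gave a general scheme of analysis for kernel functions. Bouafia et al. [4] studied the family
$$\psi(t)=p\,\frac{t^2-1}2+\exp\Big(p\Big(\frac1t-1\Big)\Big)-1,\qquad p>0.\tag{1.1}$$
For the multiple $\psi/p$, Amini and Haseli [2] had reached the bound of [8] with $p$ of order $\log n$. For small updates and $p\geq1$, the scheme of [3] leads to $O(p^{3/2}\sqrt n\log\frac n\varepsilon)$.

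Lower bounds for IPMs were obtained on specially constructed problems by Todd and Ye [11], Deza et al. [5] and Allamigeon et al. [1]. They do not decide whether the logarithms and the powers of $p$ above are necessary. In another direction, Gondzio [6] and Schork and Gondzio [10] showed that classical IPMs keep their bounds when the Newton system is solved with a constant relative error. Relative errors have also been studied for gradient methods [12, 13].

We ask which improvements of [4] are possible if such an error is to be tolerated. Let $\eta\in\,]0,1[$ be the tolerance, and put
$$\sigma=\tfrac12\big(1-\sqrt{1-\eta^2}\big),\qquad P=\min(p,\sqrt n).$$
The table gives the factor that multiplies $\sqrt n\log\frac n\varepsilon$ in the number of inner iterations.

| Method | Factor in [4] | Sharp factor $\Gamma$ with tolerance $\eta$ |
|---|---|---|
| large-update, $p\ge1$ | $p^{5/2}\log^2(pn)$ | $(p+\log n)^2/p$ |
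| large-update, $p<1$ | $p^{-5/2}\log^2(n/p)$ | $\min\{n^{1/4},\ p^{-1}\log^2(2+pn^{1/4})\}$ |
| small-update, $p<1$ | $p^{-5/2}$ | $p^{-1/4}$ |
| small-update, $p\ge1$ | $p^{5/2}$ | $p\,P^{\sigma}$ |

Under the assumptions of Section 2, an explicit step size achieves $\Gamma$ against all admissible errors. Conversely, on every problem, explicit errors force the factor $\Gamma$ for all positive step sizes, including those that increase the barrier function. In the last row, the lower bound is proved with any fixed $\sigma'<\sigma$ in place of $\sigma$.

The first three upper bounds adapt the scheme of [3] to inexact directions. To our knowledge, the fourth upper bound and all four lower bounds are new. The view of centering as a game between an exponential potential and an adversary appears in Lee and Sidford [7], who use it for upper bounds.

We assume that $x=s=e$ is feasible, which a self-dual embedding always ensures [9]. Section 2 describes the algorithm, and Section 3 collects properties of the kernel. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

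Throughout, $e$ is the all-one vector, $\|\cdot\|$ is the Euclidean norm, and operations on vectors are componentwise. We write $f\lesssim g$ or $g\gtrsim f$ for $f=O(g)$, and $f\asymp g$ for $f=\Theta(g)$.

## 2. The prototype algorithm with inexact directions

For a strictly feasible triple $(x,y,s)$ and $\mu>0$, let
$$v=\sqrt{\frac{xs}\mu},\qquad d_x=\frac{v\Delta x}x,\qquad d_s=\frac{v\Delta s}s,\qquad\Psi(v)=\sum_{i=1}^n\psi(v_i).$$
We work with the normalized quantities
$$\varphi=\psi/p,\qquad F=\Psi/p,\qquad g=\nabla F(v),\qquad G=\|g\|.$$
An inexact direction is the solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=-g+r,\tag{2.1}$$
where the *residual* $r$ satisfies $\|r\|\le\eta G$. The vectors $d_x$ and $d_s$ are the projections of $-g+r$ on two complementary orthogonal subspaces. Hence the condition on $r$ says exactly that $(d_x,d_s)$ has relative error at most $\eta$.

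For $r=0$ we recover the direction of [4], divided by $p$. This factor is absorbed in the step size. Any $\alpha>0$ that keeps $x$ and $s$ positive is allowed, and we call such a step *feasible*.

```
Input: threshold τ ≥ 1, accuracy ε > 0, update parameter θ, tolerance η
x := e;  s := e;  μ := 1
while nμ ≥ ε do                               (outer iteration)
    μ := (1 − θ)μ
    while Ψ(v) > τ do                         (inner iteration)
        receive a solution of (2.1) with ‖r‖ ≤ ηG
        choose a feasible step size α > 0
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
```
**Figure 1.** The algorithm.

We fix a constant $C_0$ and consider two regimes.

* **Large-update:** $\theta\in\,]0,1[$ is fixed, and $1\le\tau\le C_0pn$.
* **Small-update:** $\theta=\vartheta/\sqrt n$ with $\vartheta>0$ fixed, and $1\le\tau\le C_0\min(1,pn)$.

For $p\ge1$ these cover the regimes of [4]. For small $p$, the condition $\tau\le C_0pn$ is an additional restriction. By Lemma 3.3, it ensures that the final duality gap is $O(\varepsilon)$.

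Implied constants may depend on $\eta$, on $C_0$, on the fixed number $\theta$ or $\vartheta$, and on $\sigma'$ where it occurs. They never depend on $n,p,\tau,\varepsilon$ or the problem. We assume that $n$ and $n/\varepsilon$ exceed a constant of this kind. The number of outer iterations is then $M\asymp\theta^{-1}\log\frac n\varepsilon$. Each update of $\mu$ multiplies $v$ by $\omega=(1-\theta)^{-1/2}$.

For an inner iteration we put
$$a=\frac\alpha2,\qquad h=aG,\qquad d=g-r,\qquad q=d_x-d_s,\qquad\bar v=v-ad.$$
We call $a$ the *duration* of the step and $h$ its *length*. The new scaled vector is denoted by $v_+$.

**Lemma 2.1.** *We have $a\|q\|=a\|d\|\le2h$. The step is feasible if and only if $\bar v>a|q|$. In that case $v_+=\bar v-z$, where*
$$0\le z_i\le a^2q_i^2/\bar v_i,\qquad\text{and}\qquad\|v_+-v\|\le4h.$$

*Proof.* Orthogonality gives $\|q\|=\|d\|\le2G$. The new iterates are $\frac xv(\bar v+aq)$ and $\frac sv(\bar v-aq)$, so $v_+^2=\bar v^2-a^2q^2$. Hence $z=a^2q^2/(\bar v+v_+)\le a|q|$, and $\|v_+-v\|\le a\|d\|+a\|q\|$. ∎

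## 3. Properties of the parameterized kernel function

Define
$$B(t)=t^{-2}\exp\Big(p\Big(\frac1t-1\Big)\Big),\qquad\lambda(t)=\frac2t+\frac p{t^2}.$$
Then
$$\varphi'(t)=t-B(t),\qquad B'=-\lambda B,\qquad\varphi''=1+\lambda B.$$
The functions $B$, $\lambda$ and $\varphi''$ are decreasing. The quotient $\lambda(t)/B(t)=(2t+p)\exp(p(1-1/t))$ is increasing.

**Lemma 3.1.** *The following statements hold.*

1. $\frac12\|v-e\|^2\le F(v)\le\frac12G^2$.
2. *If $p\ge1$ and $t\ge1$, then $\varphi'(t)\ge\frac14\min\{1,p(t-1)\}$.*
3. *If $\Psi(v)\ge1$, then $G\ge\frac14$.*

*Proof.* Part 1 follows from $\varphi''\ge1$ and $\varphi(1)=\varphi'(1)=0$.

For $1\le t\le1+1/p\le2$, we have $\varphi'(t)\ge1-\exp(-p(t-1)/2)\ge p(t-1)/4$. Since $\varphi'$ is increasing, part 2 follows.

For $p\le1$, part 3 follows from part 1. Let $p\ge1$ and suppose that $G<\frac14$. By part 2, and since $\varphi''\ge p$ on $]0,1]$, we have $p|v_i-1|\le4|g_i|$ for all $i$. Convexity gives $\Psi(v)\le p\,g^T(v-e)\le4G^2<1$. ∎

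For $G\ge0$, let $t_G\in\,]0,1]$ be the solution of $B(t_G)=1+G$, and put
$$\Lambda(G)=\lambda(t_G)\ge p+2.$$

**Lemma 3.2.** *The following statements hold.*

1. *If $\|\nabla F(v)\|=G$, then $v_i\ge t_G$ for all $i$.*
2. *$\Lambda(G)$ and $G/\Lambda(G)$ are increasing. In particular, $\Lambda(CG)\le C\Lambda(G)$ for $C\ge1$.*
3. *With absolute constants,*
$$\Lambda(G)\asymp\begin{cases}\big(p+\log(1+G)\big)^2/p,&p\ge1,\\ \min\big\{\sqrt{1+G},\ p^{-1}\log^2\big(2+p\sqrt{1+G}\big)\big\},&p\le1.\end{cases}$$

*Proof.* If $v_i\le1$, then $B(v_i)=v_i-g_i\le1+G$, which gives part 1. As $G$ grows, $t_G$ decreases. So $\Lambda(G)$ increases and $\Lambda(G)/(1+G)=(\lambda/B)(t_G)$ decreases, which gives part 2.

Put $u=1/t_G$, so that $2\log u+p(u-1)=\log(1+G)$ and $\Lambda(G)=2u+pu^2$. For $p\ge1$, this yields $p(u-1)\asymp\log(1+G)$ and $\Lambda(G)\asymp pu^2$.

For $p\le1$, put $X=p\sqrt{1+G}$. Then $pu\exp(pu/2)\asymp X$, so $pu\asymp\log(1+X)$. Thus $p\Lambda(G)=2pu+(pu)^2$ has order $X$ when $X\le1$, and order $\log^2(2+X)$ when $X\ge1$. ∎

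By part 3, the first two entries $\Gamma$ of the table have the order of $\Lambda(\sqrt n)$. The third has the order of $\Lambda(p^{-1/2})$.

**Lemma 3.3.** *If $\Psi(v)\le\tau$, then $\|v\|\asymp\sqrt n$. Moreover,*
$$F(\omega v)\le F(v)+\frac{\omega^2-1}2\|v\|^2,\qquad\sqrt{F(\omega v)}\le\sqrt{F(v)}+\sqrt{\frac{p+3}2}\,(\omega-1)\|v\|.$$

*Proof.* We have $F(v)\le C_0n$, so $\|v\|\lesssim\sqrt n$ by Lemma 3.1. Since $\varphi(t)\ge\frac1t-\frac32$, the harmonic mean of the $v_i$ is at least $(C_0+\frac32)^{-1}$. Hence $\|v\|\gtrsim\sqrt n$.

The first displayed inequality holds because the exponential term of $\varphi$ is decreasing. On $[1,\infty[$ we have $\varphi''\le p+3$, hence $(\varphi')^2\le2(p+3)\varphi$. So $\sqrt\varphi$ has slope at most $\sqrt{(p+3)/2}$ there, and it decreases on $]0,1]$. The triangle inequality gives the second displayed inequality. ∎

## 4. Decrease of the barrier function and upper bounds

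For $0<\xi\le\frac{1-\eta}2$, consider the step size
$$\alpha=\frac{\xi}{150\,G\Lambda(G)},\qquad\text{that is,}\qquad h=\frac\xi{300\,\Lambda(G)}.\tag{4.1}$$
We traverse the segment from $v$ to $v_+$ at constant speed during a time interval of duration $a$. Let $v(T)$ be the moving point, and let $g(T)=\nabla F(v(T))$.

**Lemma 4.1.** *If $\Psi(v)\ge1$, the step (4.1) is feasible. Along it, $G/2\le\|g(T)\|\le2G$ and*
$$\|\dot v+g(T)\|\le(\eta+\xi)\|g(T)\|,\qquad\dot F\le-\frac{1-\eta}2\|g(T)\|^2.\tag{4.2}$$

*Proof.* Write $\Lambda=\Lambda(G)$ and $\zeta=\xi/300$. Since $\Lambda\ge2/t_G$, we have $h\le\zeta t_G/2$. By Lemmas 2.1 and 3.2, the step is feasible, and all coordinates of $\bar v$ and $v(T)$ are at least $t_G-4h\ge\frac34t_G$.

For $t\ge t_G-4h$ we have $\lambda(t)\le2\Lambda$. Using $G\ge\frac14$, we obtain
$$B(t)\le(1+G)\exp(8h\Lambda)\le10G,\qquad\varphi''(t)\le1+20\Lambda G\le22\Lambda G.$$
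Therefore $\|g(T)-g\|\le22\Lambda G\cdot4h=88\zeta G$, which gives the bounds on $\|g(T)\|$.

Also $\|z\|\le\sum_i z_i\le8h^2/t_G\le4\zeta h$. Since $\dot v=-g+r-z/a$,
$$\|\dot v+g(T)\|\le(\eta+92\zeta)G\le(\eta+\xi)(1-88\zeta)G\le(\eta+\xi)\|g(T)\|.$$
Finally, $\dot F=g(T)^T\dot v\le-(1-\eta-\xi)\|g(T)\|^2$. ∎

Let $K$ be the number of inner iterations in one outer iteration, and let $F_0$ be the value of $F$ just after the update.

**Lemma 4.2.** *With $\xi=\frac{1-\eta}2$, we have $K\lesssim\sqrt n\,\Lambda(\sqrt n)$ for large updates, and $K\lesssim\Lambda(p^{-1/2})$ for small updates with $p\le1$.*

*Proof.* By Lemmas 4.1, 3.1 and 3.2, a step decreases $F$ by at least a constant times
$$aG^2\asymp G/\Lambda(G)\ge\sqrt F/\Lambda(\sqrt F).$$
So it decreases $\sqrt F$ by at least a constant times $1/\Lambda(\sqrt{F_0})$. If $K\ge1$, it follows that
$$K\lesssim1+\Lambda(\sqrt{F_0})\big(\sqrt{F_0}-\sqrt{\tau/p}\big).\tag{4.3}$$
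Lemma 3.3 gives $F_0\lesssim n$ in the first case and $\sqrt{F_0}\le\sqrt{\tau/p}+O(1)$ in the second. ∎

For small updates with $p\ge1$, Lemmas 3.1 and 3.3 show that just after the update
$$F_0\lesssim P,\qquad\|v-e\|\lesssim1.\tag{4.4}$$
Here (4.3) gives only $K\lesssim p\sqrt P$. To do better, we adapt the classical energy $TF+\frac12\|v-e\|^2$ of a convex gradient flow.

**Lemma 4.3.** *Let $H(T)=F(v(T))+\|v(T)-e\|^2/(2T)$ and $0<\kappa<1$. At any time $T>0$ with $\|\dot v+g(T)\|^2\le(1-\kappa^2)\|g(T)\|^2$, we have $\dot H\le-\kappa H/T$.*

*Proof.* Write $g=g(T)$ and $u=(v(T)-e)/T$. Convexity gives $F/T\le g^Tu$. Hence
$$\begin{aligned}\dot H+\frac{\kappa H}T&\le g^T\dot v+u^T(\dot v+\kappa g)-\frac{1-\kappa}2\|u\|^2\\&\le g^T\dot v+\frac{\|\dot v+\kappa g\|^2}{2(1-\kappa)}=\frac{\|\dot v+g\|^2-(1-\kappa^2)\|g\|^2}{2(1-\kappa)}\le0.\qquad∎\end{aligned}$$

**Lemma 4.4.** *Consider small updates with $p\ge1$. Start each outer iteration at time $T=1/P$. For a step beginning at time $T$, use (4.1) with*
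$$\xi=\xi(T)=\frac{1-\eta}2\min(1,T)^{\sigma/2}.$$
*Then $K\lesssim pP^\sigma$.*

*Proof.* Write $F(T)=F(v(T))$. All times and integrals below are restricted to the outer iteration.

Since $\xi(T)$ is nondecreasing, (4.2) allows us to apply Lemma 4.3 with
$$\kappa(T)=\sqrt{1-(\eta+\xi(T))^2}\ge1-2\sigma-O(T^{\sigma/2}).$$
By (4.4), $H(1/P)\lesssim P$. The function $T^{\sigma/2-1}$ is integrable on $]0,1]$, so integration gives
$$F(T)\le H(T)\lesssim P(PT)^{2\sigma-1}\qquad(1/P\le T\le1).\tag{4.5}$$

Each step has $a\le1/p\le T$, so the time at most doubles during a step. Moreover, $300\,aG\Lambda(G)/\xi=1$, and $\Lambda(G)\lesssim p+G$ by Lemma 3.2. Summing over the steps,
$$K\lesssim\int\big(p\|g(T)\|+\|g(T)\|^2\big)\min(1,T)^{-\sigma/2}\,dT.$$
By (4.2), the quadratic term contributes $O(P^{\sigma/2}F_0)=O(pP^\sigma)$.

For the linear term, let $T_j=2^j/P\le1$ with $j\geq0$. The Cauchy–Schwarz inequality, (4.2) and (4.5) give
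$$\int_{T_j}^{2T_j}\|g(T)\|\,dT\lesssim\sqrt{T_jF(T_j)}\lesssim P^\sigma T_j^\sigma.$$
These intervals therefore contribute $O\big(pP^\sigma\sum_jT_j^{\sigma/2}\big)=O(pP^\sigma)$.

For $T\ge1$, (4.2) and Lemma 3.1 give $\|g(T)\|\lesssim-\frac d{dT}\sqrt{F(T)}$. So this range contributes $O(p\sqrt{F(1)})=O(pP^\sigma)$. ∎

**Theorem 4.5.** *In both regimes of Section 2, with the step sizes of Lemmas 4.2 and 4.4, the algorithm stops after $O(\Gamma\sqrt n\log\frac n\varepsilon)$ inner iterations, whatever the admissible residuals. Here $\Gamma$ is given by the table of Section 1.*

*Proof.* Multiply the bounds on $K$ by $M$, and use Lemma 3.2. ∎

**Remark 4.6.** We have not used the default step of [4]. Its derivation in Lemma 4.7 of that paper treats the inverse of $-\psi'/2$ as increasing, whereas this function is decreasing.

## 5. Delaying the inner iterations: lower bounds

We construct rules that select the residual from the current and earlier iterations, before the step size is chosen. The bounds hold for every sequence of feasible step sizes, even one chosen with full knowledge of the rule. We may assume that the run terminates, since otherwise there is nothing to prove. Ties between coordinates of $v$ are broken by their indices.

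The first construction acts on the smallest coordinates and limits the average length of a step. Let $0<\eta_1\le\eta$, and let $J$ be the least integer with $\eta_1^2\sum_{j\le J}1/j\ge16$. For $n\ge J$, define
$$\Phi(v)=\sum_{j=1}^Jj^{-1/2}v_{(j)},\qquad\text{where }v_{(1)}\le\dots\le v_{(n)}.$$
Thus $\Phi(v)$ is the minimum of $u^Tv$ over all rearrangements $u$ of $(1,2^{-1/2},\dots,J^{-1/2},0,\dots,0)$. Comparing the minimum with the average gives
$$0<\Phi(v)\le2\sqrt J\,\|v\|/\sqrt n.\tag{5.1}$$
By Lemma 3.3, $\Phi=O(1)$ just before and just after every update.

**Lemma 5.1.** *For each $v\ne e$ there is a vector $r'$, supported on the $J$ smallest coordinates and of norm $\eta_1G$, with the following property. If the residual agrees with $r'$ on these coordinates, then every feasible step satisfies*
$$\Phi(v_+)\le\Phi(v)-h+\frac{C_1}{\Lambda(G)},\tag{5.2}$$
*where $C_1$ depends only on $\eta_1$.*

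*Proof.* Number the coordinates so that $v_1\le\dots\le v_n$. Then $-g_j$ is nonincreasing in $j$. Let $k$ be the number of indices $j\le J$ with $-g_j>G/(2\sqrt J)$. We reverse the first $k$ weights, and put
$$u_j=\begin{cases}(k+1-j)^{-1/2},&j\le k,\\ j^{-1/2},&k<j\le J,\\0,&j>J.\end{cases}$$
If $k\ge1$, Chebyshev's sum inequality gives
$$\sum_{j\le k}u_j(-g_j)\le\frac1k\sum_{j\le k}u_j\sum_{j\le k}(-g_j)\le\frac1k\cdot2\sqrt k\cdot\sqrt k\,G=2G.$$
The other indices contribute at most $G$, so $u^Tg\ge-3G$.

Take $r'=-\eta_1Gu/\|u\|$. Since $\eta_1\|u\|\ge4$, we get $u^Td\ge G$. By Lemma 2.1,
$$\Phi(v_+)\le u^Tv_+\le u^T\bar v\le u^Tv-h.$$
If $k=0$, then $u^Tv=\Phi(v)$ and we are done. Otherwise
$$u^Tv\le\Phi(v)+2\sqrt J\,(v_k-v_1).$$

Put $Q=1+2\sqrt J$. Since $g_k<0$, we have $B(v_k)>1$. Also $B(v_k)>-g_k>G/(2\sqrt J)$. Hence $QB(v_k)\ge1+G\ge B(v_1)$. As $v_k\ge t_G$ and $\lambda/B$ is increasing,
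$$\lambda(v_k)\ge\frac{\Lambda(G)B(v_k)}{1+G}\ge\frac{\Lambda(G)}Q.\tag{5.3}$$
Consequently
$$\log Q\ge\log\frac{B(v_1)}{B(v_k)}=\int_{v_1}^{v_k}\lambda(t)\,dt\ge\frac{\Lambda(G)}Q(v_k-v_1).$$
This proves (5.2) with $C_1=Q^2\log Q$. ∎

**Lemma 5.2.** *Let $\eta_1=\eta$, and use the residual $r=r'$ in every step. For all feasible step sizes, the total number of inner iterations is $\Omega(M\sqrt n\,\Lambda(\sqrt n))$ for large updates and $\Omega(M\Lambda(p^{-1/2}))$ for small updates.*

*Proof.* *Large updates.* By Lemma 3.3, there is a constant $\gamma>0$ such that each update increases $\|v\|$ by at least $4\gamma\sqrt n$. In the $i$-th outer iteration, consider the longest initial sequence of steps that all start with $G\ge\gamma\sqrt n$. Let $K_i$ be their number and $L_i$ their total length. They decrease $\|v\|$ by at most $4L_i$.

If a further step follows, its starting point satisfies $\tau/p<F\le G^2/2<\gamma^2n/2$. By Lemma 3.1, this point and the last point of the outer iteration both lie within distance $\gamma\sqrt n$ of $e$. So the remaining steps together decrease $\|v\|$ by at most $2\gamma\sqrt n$.

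The final value of $\|v\|$ is $O(\sqrt n)$. Hence $\sum_i(2\gamma\sqrt n-4L_i)\le O(\sqrt n)$. Since $M$ is large, $\sum_iL_i\gtrsim M\sqrt n$. On the other hand, (5.1) and (5.2) give
$$L_i\le O(1)+C_1K_i/\Lambda(\gamma\sqrt n).$$
Summing over $i$ proves the claim for large $n$, because $\Lambda(\gamma\sqrt n)\asymp\Lambda(\sqrt n)$.

*Small updates.* Each update increases $\|v\|$ by at least a positive constant, and it increases $\Phi$ by $O(1/\sqrt n)$. The final value of $\|v\|$ is $O(\sqrt n)$, and $M/\sqrt n$ is large. So the total length $L$ of all steps satisfies $L\gtrsim M$.

Every step starts with $G\ge\sqrt{2F}>p^{-1/2}$. Let $K_{\rm tot}$ be the total number of steps. Summing (5.2) over the whole run gives
$$L\le O(1+M/\sqrt n)+C_1K_{\rm tot}/\Lambda(p^{-1/2}).$$
The claim follows for large $n$. ∎

**Remark 5.3.** The integer $J$ is exponential in $\eta^{-2}$. For steps that do not increase $\Psi$, such as exact line search, the constants of Lemma 5.2 and the required size of $n$ can be made polynomial in $1/\eta$.

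To see this, take $J=\lceil64/\eta^4\rceil$, let $S$ index the $J$ smallest coordinates, and use $\Phi(v)=\frac2{\eta\sqrt J}\sum_{i\in S}v_i$. There are two cases.

* Suppose that some $i\in S$ has $\eta G/(4\sqrt J)<-g_i\le\eta G/2$. Let $r_i=-\eta G$ be the only nonzero entry of $r$. Then $v_i$ falls by at least $\eta h/2$, so
$$0\ge F(v_+)-F(v)\ge-4hG+\varphi''(v_i)\eta^2h^2/8.$$
As in (5.3), $\varphi''(v_i)\ge G\Lambda(G)/Q^2$ with $Q=1+4\sqrt J/\eta$. Hence $h\le32Q^2/(\eta^2\Lambda(G))$. Also $\Phi(v_+)\le\Phi(v)+8h/\eta$ by Lemma 2.1.
* Otherwise, $-\sum_{i\in S}g_i\le\eta\sqrt JG/4+2G/\eta\le\eta\sqrt JG/2$. The choice $r_i=-\eta G/\sqrt J$ on $S$ then gives $\Phi(v_+)\le\Phi(v)-h$.

In both cases (5.2) holds with $C_1$ polynomial in $1/\eta$.

For small updates with $p\ge1$, Lemma 5.2 gives the factor $p$. The missing power of $P$ comes from a second construction. For large $p$, the kernel is almost linear in the range $1/p\ll t-1\ll1$. The residuals use this range to concentrate the barrier on a few large coordinates, which lengthens the path back to the center.

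Fix $\sigma'\in\,]0,\sigma[$, and put
$$\eta_2=\sqrt{1-(1-2\sigma')^2}<\eta,\qquad\beta=\frac{1-2\sigma'}{2-2\sigma'}\in\,]0,\tfrac12[.$$
Then
$$\frac{1-2\beta}{(1-\beta)^2}=\eta_2^2,\qquad\frac{1-2\beta}{1-\beta}=2\sigma'.\tag{5.4}$$
Define
$$N_1=\lceil P^{2\sigma'}\rceil,\qquad w_j=\max(j,N_1)^{-\beta},\qquad D=\frac{N_1^{1/2-\beta}}{\sqrt{1-2\beta}}.$$

**Lemma 5.4.** *Every finite sequence $1\ge f_1\ge f_2\ge\dots\ge0$ satisfies*
$$\sum_jw_jf_j^2\le\eta_2\|f\|\,\big(\|wf\|+D\big).$$

*Proof.* Comparison with integrals gives, for every $N\ge1$,
$$\sum_{j\le N}w_j\le\frac{N^{1-\beta}}{1-\beta},\qquad D^2+\sum_{j\le N}w_j^2\ge\frac{N^{1-2\beta}}{1-2\beta}.$$
By (5.4), it follows that
$$\sum_{j\le N}w_j\le\eta_2\sqrt N\Big(D^2+\sum_{j\le N}w_j^2\Big)^{1/2}.$$
Extend $f$ by zeros. Multiply the last inequality by $\nu_N=f_N^2-f_{N+1}^2\ge0$, and sum over $N$. The left side becomes $\sum_jw_jf_j^2$. Since $\sum_N N\nu_N=\|f\|^2$ and $\sum_N\nu_N\le1$, the Cauchy–Schwarz inequality bounds the right side by $\eta_2\|f\|(D^2+\|wf\|^2)^{1/2}$. ∎

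**Lemma 5.5.** *Consider small updates, with $P$ larger than a suitable constant. There is a rule selecting a vector $r''$, supported on the $N_0\le n/2$ largest coordinates and of norm at most $\eta_2G$, with the following property. If the residuals agree with $r''$ on these coordinates, then the steps of each outer iteration have total length $L\gtrsim P^{\sigma'}$.*

*Proof.* Let $N_0=\lfloor\gamma P^2\rfloor$, where the constant $\gamma\le\frac12$ is chosen below. We then take $P$ large enough that $N_1/N_0$ is small.

We may assume $L\le\sqrt{N_1}$, since otherwise the claim holds. By (4.4) and Lemma 2.1, throughout the outer iteration,
$$h\le\sqrt{N_1},\qquad\|v-e\|\lesssim\sqrt{N_1}.\tag{5.5}$$

*First phase.* Put $\rho=(\omega-1)\sqrt n\asymp1$. Just after the update, $\|v-\omega e\|\le\omega\sqrt{2\tau/p}\le\rho/8$. The first phase consists of the steps that begin while the length accumulated in this outer iteration is less than $\rho/32$.

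At any such moment, $\|v-\omega e\|\le\rho/4$. Hence $\Psi(v)\ge\frac p2(3\rho/4)^2>\tau$, so the outer iteration cannot end before the phase is complete. Moreover, at least $3n/4$ coordinates are at least $1+\rho/(2\sqrt n)$. Lemma 3.1 then gives $G\gtrsim P$, with a constant independent of $\gamma$.

The $N_0$ largest coordinates satisfy $v_i\ge1$ and $g_i\le v_i\le\omega+\rho$. On them we put
$$r''_i=\eta_2G/\sqrt{N_0}.$$
For small $\gamma$, this is at least $2(\omega+\rho)$. Thus $\bar v_i\ge v_i+\eta_2h/(2\sqrt{N_0})\geq1$ on these coordinates.

Let $U(v)$ be the sum of the $N_0$ largest coordinates. Lemma 2.1 and (5.5) give
$$U(v_+)\ge U(v)+\tfrac12\eta_2h\sqrt{N_0}-4h^2\ge U(v)+\tfrac14\eta_2h\sqrt{N_0}.$$
At the end of the phase we therefore have $U-N_0\ge\eta_2\rho\sqrt{N_0}/128$. Since $N_0/p\le\sqrt{\gamma N_0}$, a small enough $\gamma$ ensures
$$U-N_0-N_0/p\gtrsim\sqrt{N_0}.\tag{5.6}$$

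*Second phase.* Put $\chi(t)=0$ for $t\le1$, and $\chi(t)=\int_1^t(1-B(u))\,du$ for $t\ge1$. This function is convex and continuously differentiable, with $0\le\chi'\le1$. For $t\ge1$ we have $\varphi'(t)=\chi'(t)+(t-1)$. Since $\int_1^\infty B\le1/p$,
$$t-1-1/p\le\chi(t)\le\varphi(t)\qquad(t>0).$$
Number the coordinates so that $v_1\ge\dots\ge v_n$, and define
$$V(v)=\sum_{j\le N_0}w_j\chi(v_j).$$
By (5.6) and (5.4), at the end of the first phase
$$V\ge N_0^{-\beta}(U-N_0-N_0/p)\gtrsim P^{1-2\beta}\asymp N_1^{1-\beta}.\tag{5.7}$$
At the end of the outer iteration, $V\le F\le C_0$.

In each step of the second phase, let $f_j=\chi'(v_j)$ for $j\le N_0$, so that $\|f\|\le G$. Take
$$r''=\eta_2G\,\frac{wf}{\|wf\|},$$
or $r''=0$ if $f=0$. By Lemma 5.4 and (5.5),
$$\begin{aligned}\sum_jw_jf_jd_j&=\sum_jw_jf_j^2+\sum_jw_jf_j(v_j-1)-\eta_2G\|wf\|\\&\le GD+N_1^{-\beta}G\|v-e\|\lesssim GN_1^{1/2-\beta}.\end{aligned}$$

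Next, $\chi(\bar v_j)-\chi((v_+)_j)\le a^2q_j^2$. Indeed, the left side vanishes if $\bar v_j\le1$, and otherwise it is at most $z_j\le a^2q_j^2$. Sorting the new coordinates can only increase the weighted sum. So the convexity of $\chi$ and (5.5) give
$$V(v_+)\ge V(v)-a\sum_jw_jf_jd_j-4h^2N_1^{-\beta}\ge V(v)-O\big(hN_1^{1/2-\beta}\big).$$
We sum over the second phase and compare with (5.7). For large $P$, this yields $LN_1^{1/2-\beta}\gtrsim N_1^{1-\beta}$. Hence $L\gtrsim\sqrt{N_1}\ge P^{\sigma'}$. ∎

**Theorem 5.6.** *Fix $\eta\in\,]0,1[$ and $\sigma'\in\,]0,\sigma[$. Consider either regime of Section 2, with $n$ and $n/\varepsilon$ sufficiently large. There is a rule for choosing admissible residuals such that, on every problem for which $x=s=e$ is feasible and for all feasible step sizes, the algorithm needs*
$$\Omega\Big(\Gamma\sqrt n\log\frac n\varepsilon\Big)$$
*inner iterations. Here $\Gamma$ is given by the table of Section 1, with $\sigma'$ in place of $\sigma$ in the last row.*

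*Proof.* The first three rows follow from Lemmas 5.2 and 3.2. So does the last row when $P$ is bounded by a constant, because $\Lambda\ge p$.

For larger $P$, take $\eta_1=\sqrt{\eta^2-\eta_2^2}$ and $r=r'+r''$. For $n\ge2J$ the two supports are disjoint. Thus $\|r\|\le\eta G$, and Lemmas 5.1 and 5.5 both apply. In each outer iteration they give
$$P^{\sigma'}\lesssim L\le O(1)+C_1K/p.$$
Hence $K\gtrsim pP^{\sigma'}$. Multiplying by $M\asymp\sqrt n\log\frac n\varepsilon$ finishes the proof. ∎

We now combine Theorems 4.5 and 5.6, for a fixed tolerance $\eta\in\,]0,1[$.

*For large-update methods*, the choice $p=\Theta(1)$ of [4] has complexity $\Theta(\sqrt n\log^2n\log\frac n\varepsilon)$. The best choice is $p\asymp\log n$, with complexity $\Theta(\sqrt n\log n\log\frac n\varepsilon)$. No choice of $p$ and of the step sizes reaches $O(\sqrt n\log\frac n\varepsilon)$.

*For small-update methods*, a bound $O(p^k\sqrt n\log\frac n\varepsilon)$, uniform in $p\ge1$, is attainable if and only if
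$$k\ge1+\sigma=\frac{3-\sqrt{1-\eta^2}}2.$$
For $p<1$, the sharp exponent of $1/p$ is $\frac14$.

## 6. Concluding remarks

Under a fixed relative tolerance, each of the four bounds of [4] has a sharp replacement, and it is the same on every problem. For $p=\Theta(1)$, the large-update bound of [4] cannot be improved at all. For small updates and $p\ge1$, the optimal exponent of $p$ rises from $1$ to $3/2$ as $\eta$ goes from $0$ to $1$.

Exact directions are admissible for every $\eta$. For them, Theorem 4.5 gives the small-update bound $O(p^k\sqrt n\log\frac n\varepsilon)$ for $p\ge1$ and every fixed $k>1$.

The lower bounds use worst-case residuals and say nothing about a particular linear solver. They also cannot hold on every problem when $\eta=0$: if $A$ is square, one exact step restores $v=e$ after each update. We have not determined whether $\sigma'=\sigma$ is possible in Theorem 5.6.
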